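# Scattering moments of multiplicative cascades up to the degeneracy threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized second-order scattering moments of a multifractal random measure are known to converge across scales when the measure has a finite variance. We prove that they converge whenever the measure is nondegenerate, that the limit is the first-order moment, and that moments of all orders factorize. For log-normal cascades, the limit determines the intermittency parameter $\lambda^2\in(0,2)$. The convergence rate is bounded over this whole range, and has a phase transition at $\lambda^2=2/3$. The bound is shown to be exact, including its polynomial corrections, below the transition, at the transition, and on an interval above it.

## 1. Introduction

Multiplicative cascades are basic models of intermittency in turbulence and finance. The more intermittent a cascade is, the fewer finite moments it has, and its variance diverges well before it degenerates. Scattering moments [9] are expectations of iterated wavelet moduli. They only require a first moment, and are thus defined for every cascade.

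Their analysis has nevertheless relied on a finite variance. Bruna, Mallat, Bacry and Muzy [4, Theorem 4.2] proved that if the scaling exponent of a multifractal random measure satisfies $\zeta(2)>1$, then its normalized second-order scattering moments tend to a positive constant when the two scales separate. Their statement gives neither the constant nor a rate. In the log-normal case it covers $\lambda^2<1$, whereas the cascade exists for $\lambda^2<2$.

Later limit theorems for scattering concern Gaussian inputs [7] and Poisson point processes [12], while the scattering spectra of [10] are built on covariances. Laws of large numbers for structure functions of cascades are proved in [11, 8], using moments of higher order than the power being summed. To our knowledge, the theorem of [4] has not been improved. This paper replaces its hypothesis by the necessary one, extends it to all orders, and computes its rate for log-normal cascades.

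Section 2 reviews scattering moments and cascades. Section 3 proves the factorization of scattering moments, with the size-biased probability of Kahane and Peyrière [6] in place of variance estimates. Section 4 gives the convergence rates. Their three regimes are those of subcritical branching processes in a random environment [5], and of the negative moments of Gaussian chaos studied by Baverez and Wong [3]. We borrow from this literature the use of a radial Brownian motion and of a Bessel process. The longer proofs are in the appendices.

### Notation

We write $\nu(f)=\int f\,d\nu$, and $\|\nu\|_\Lambda$ for the total variation of $\nu$ on $\Lambda$. The interval $3I$ has the same center as $I$ and three times its length. Positive constants $c,C$ do not depend on scales or positions. The relation $F(l)\simeq G(l)$ means that $c\le F(l)/G(l)\le C$ for large $l$.

## 2. Scattering transform of multifractal random measures

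### 2.1. Scattering moments

As in [4], $\psi\ne0$ is a complex $\mathbf C^1$ wavelet with zero integral, supported in $[-1/2,1/2]$. Its real and imaginary parts are orthogonal and have equal $\mathbf L^2$ norms. Let $\psi_j(t)=2^{-j}\psi(2^{-j}t)$. For a path $p=(j_1,\dots,j_m)$ and a positive measure $\nu$, set
$$U[p]\nu=\big|\,|\nu\star\psi_{j_1}|\star\cdots\star\psi_{j_m}\big|.$$
The scattering moments of a stationary random measure $M$, and their normalized versions, are
$$\overline S dM(p)=\mathbf E\big(U[p]M(t)\big),\qquad \widetilde S dM(j_1,j_2)=\frac{\overline S dM(j_1,j_2)}{\overline S dM(j_1)}.$$

### 2.2. Log-infinitely divisible cascades

We use the measures of Bacry and Muzy [1], and choose the time unit so that the integral scale is $2^L=1$. A point of the time-scale half-plane is identified with the interval of times whose cones contain it. The intervals $[v,v+r]$, $0<r\le1$, then carry the measure
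$$\mu=dv\,\big(r^{-2}dr+\delta_1(dr)\big).$$
Let $\omega$ be a nondeterministic, independently scattered, infinitely divisible noise on this space, with
$$\mathbf E\,e^{q\omega(\mathcal C)}=e^{(q-\zeta(q))\mu(\mathcal C)},\qquad \zeta(1)=1.$$
The multifractal random measure $M$ is the limit, as $r\to0$, of $\exp\omega(\{J\ni t:|J|\ge r\})\,dt$.

For an interval $I$ with $|I|\le 1$, let $\mathcal A(I)$ be the set of intervals containing $I$. Let $\mathcal B(I)$ be the set of those which meet $I$ without containing it. Then $\mu(\mathcal A(I))=-\ln|I|$, and we put $\Omega(I)=\omega(\mathcal A(I))$.

Barral and Jin [2, Theorem 1.1] proved that $M$ is nondegenerate if and only if
$$\zeta'(1^-)>0,\tag{1}$$
and that $\mathbf E M(dt)=dt$ in this case. Moreover [2, Sections 1.3 and 1.5],
$$M=e^{\Omega(I)}M^I\quad\text{on }I.\tag{2}$$
Here $M^I$ depends only on the noise in $\mathcal B(I)$, and $|I|^{-1}M^I$, transported affinely to $[0,1]$, has the law of $M$ on $[0,1]$. Since $\mathbf E e^{\Omega(I)}=1$, it follows that
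$$\overline S dM(j_1-l,\dots,j_m-l)=\overline S dM(j_1,\dots,j_m)\quad\text{if } l\ge0,\ \textstyle\sum_i2^{j_i}\le1.\tag{3}$$
In particular, $K=\overline S dM(j)$ does not depend on $j\le L$.

### 2.3. Log-normal cascades

In the log-normal case, $\omega=\lambda W-\lambda^2\mu/2$ where $W$ is a Gaussian white noise, and $\zeta(q)=q-\lambda^2q(q-1)/2$. Condition (1) reads $\lambda^2<2$. The mass of an interval has finite moments of all orders in $(-\infty,2/\lambda^2)$ [2, Theorems 1.2 and 1.5]. We use three standard tools.

The first is Girsanov's formula. If $\mathbf P^z$ is the law under which $W$ is shifted by $\lambda1_{\mathcal A(z)}$, then for nonnegative or integrable random functions $\Phi$,
$$\mathbf E\int\Phi(z)\,M(dz)=\int\mathbf E^z\Phi(z)\,dz.\tag{4}$$

The second isolates one Gaussian coordinate. Let $g\ne0$ be Lipschitz on $[-1/2,1/2]$, with $g(-1/2)=0$. Set $h_g([v,v+1])=g'(v)/\lambda$ for $|v|\le1/2$, and $h_g=0$ on all other intervals. The variable $N=W(h_g)/\|h_g\|_2^2$ is independent of $W'=W-Nh_g$, and
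$$M=e^{Ng}M'\quad\text{on }[-1/2,1/2],\tag{5}$$
where $M'$ is a function of $W'$. Hence $e^gM$ and $M$ have equivalent laws on this interval.

The third is a coupling. If $\lambda W$ is realized as a Brownian motion in the time $\lambda^2$, then $M(f)$ is an $\mathbf L^1$-continuous martingale in $\lambda^2\in[0,2)$. By Jensen's inequality, the moment bounds above are locally uniform in $\lambda$.

## 3. Scattering moments of nondegenerate cascades

### 3.1. Factorization across scales

The following theorem shows that a scattering moment splits into a product at any large gap between scales. It requires no moment of order larger than one.

**Theorem 3.1.** *Let $M$ be a nondegenerate multifractal random measure. For every $m\ge1$ and every nonempty path $p'$,*
$$\lim_{j\to-\infty}\ \sup_{p\in\mathbb Z^m,\ \max p\le j}\big|\overline S dM(p,p')-\overline S dM(p)\,\overline S dM(p')\big|=0.\tag{6}$$
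*In particular, for each $j_2\le L$,*
$$\lim_{j_1\to-\infty}\widetilde S dM(j_1,j_2)=K>0.\tag{7}$$
*If $j_m<L$ and all the gaps $j_{i+1}-j_i$ tend to $+\infty$, then $\overline S dM(j_1,\dots,j_m)\to K^m$.*

The proof is in Appendix A. It shows that $U[p]M$, seen from a much coarser scale, is close in $\mathbf L^1$ to the measure $\overline S dM(p)\,M$. The hypothesis cannot be weakened, since $M=0$ when (1) fails.

### 3.2. Range of the limit

In [4] the limit is interpreted as a measure of intermittency, on the basis of a small $\lambda$ expansion and of simulations. The next proposition justifies this over the whole range.

**Proposition 3.2.** *For log-normal cascades, $\lambda^2\mapsto K$ is an increasing homeomorphism from $(0,2)$ onto $(0,\|\psi\|_1)$.*

*Proof.* By reflection symmetry, $K=\mathbf E|M(\psi)|\le\|\psi\|_1$. The coupling shows that $K$ is continuous and nondecreasing, and vanishes at $0$. Condition on the noise at one parameter, and apply (5) with $g=\operatorname{Re}\psi$ to its increment up to a larger parameter. Then $M(\operatorname{Re}\psi)$ takes both signs with positive conditional probability, so Jensen's inequality is strict.

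Let $\lambda^2\to2$. By Jensen's inequality, $\limsup\mathbf E(M(J)^{1/2})$ is at most the same moment for the cascade with $\lambda^2=2$, truncated at any scale $r$. This moment vanishes as $r\to0$, because (1) fails. Thus $M(J)\to0$ in probability.

For disjoint closed intervals $J_1,\dots,J_n$, the moments $\mathbf E(M(J_i)M(J_{i'}))$, $i\ne i'$, remain bounded. Hence $\min(M(J_i),M(J_{i'}))\to0$ in $\mathbf L^1$. Singling out the interval of largest mass gives
$$\Big|\sum_iM(\psi1_{J_i})\Big|\ge\sum_i|M(\psi1_{J_i})|-2\|\psi\|_\infty\sum_{i<i'}\min\big(M(J_i),M(J_{i'})\big).$$
Therefore $\liminf K\ge\sum_i|\int_{J_i}\psi|-\int_{(\cup J_i)^c}|\psi|$, which can be made arbitrarily close to $\|\psi\|_1$. ∎

The value $\|\psi\|_1$ is the fine-scale limit found for Poisson processes in [4]. It is approached by log-normal cascades only outside the finite variance range.

## 4. Convergence rates of log-normal cascades

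By (3), the error
$$\Delta(l)=\widetilde S dM(j_1,j_1+l)-K,\qquad l\ge1,\quad j_1+l<L,$$
depends only on $l$. The following theorem compares it with
$$\rho(l)=\begin{cases}2^{-(1-\lambda^2)l},&0<\lambda^2<2/3,\\[2pt] l^{-1/2}\,2^{-l/3},&\lambda^2=2/3,\\[2pt] l^{-3/2}\,2^{-(2-\lambda^2)^2l/(8\lambda^2)},&2/3<\lambda^2<2.\end{cases}$$

**Theorem 4.1.** *For every log-normal multifractal random measure with $0<\lambda^2<2$,*
$$|\Delta(l)|\le C\rho(l).\tag{8}$$
*Moreover, there exists $\lambda_\psi^2>2/3$, depending only on the wavelet, such that*
$$\Delta(l)\simeq\rho(l)\qquad\text{for }0<\lambda^2<\lambda_\psi^2.\tag{9}$$

The upper bound is proved in Appendix B and the lower bound in Appendix C. All three regimes thus occur for every wavelet. For $\lambda^2\ge\lambda_\psi^2$ we prove only the upper bound.

The exponent of $\rho$ is
$$\kappa=\max_{1\le q\le2}\zeta(q)-1.$$
For small intermittency it equals $\zeta(2)-1$, and scattering moments approach their limit from above. The transition occurs when $\zeta'(2)=0$, and the maximum then moves to an exponent $q<2$. The divergence of the variance plays no role in (8): at $\lambda^2=1$ the error is $O(l^{-3/2}2^{-l/8})$.

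## Appendix A. Proof of Theorem 3.1

### A.1. Size-biased probabilities

Let $I_x$ be the interval of length $\epsilon$ centered at $x$. Consider an operator $H$ from positive measures to real functions, which commutes with translations and with multiplication by positive constants, and satisfies
$$|H[\nu](x)-H[\nu'](x)|\le C\epsilon^{-1}\|\nu-\nu'\|_{I_x},\qquad \mathbf E H[M](x)=0.\tag{10}$$
For $f$ bounded with compact support, put $D[\nu]=\int fH[\nu]$. Let $\Lambda$ be a compact interval containing every $I_x$ with $f(x)\ne0$. Then $D$ is Lipschitz for $\|\cdot\|_\Lambda$, uniformly in $\epsilon$.

Let $\mathbf Q_x$ be the probability with density $\epsilon^{-1}M(I_x)$, and $\mathbf E_x$ its expectation. Let $\Gamma$ and $\Gamma_x^\circ$ be bounded variables such that $(\Gamma^\circ_x,\Omega(I_x))$ is independent of $M^{I_x}$. By (2), $\mathbf E(\Gamma_x^\circ H[M](x))=0$, so
$$|\mathbf E(\Gamma D[M])|\le C\int|f(x)|\,\mathbf E_x|\Gamma-\Gamma_x^\circ|\,dx.\tag{11}$$

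For a nondecreasing $\Phi\ge0$ and $\epsilon\le1$, stationarity and an average over $x\in[0,1]$ give
$$\mathbf E_x\Phi\big(M[x-R,x+R]\big)\le\mathbf E\big(M[-1,2]\,\Phi(M[-R,R+1])\big).\tag{12}$$
These masses are therefore tight under $\mathbf Q_x$, uniformly in $\epsilon$.

If $I'$ is centered at $x$ and has length $r\in[\epsilon,1]$, write
$$M(I')=re^{\Omega(I')}Z.\tag{13}$$
Under $\mathbf Q_x$, the noise in $\mathcal A(I')$ is tilted by $e^{\Omega(I')}$ and remains independent of the rest. By scaling, $Z$ obeys (12) with $R=1/2$.

### A.2. A law of large numbers

We show that $\mathbf E|D[M]|\to0$ as $\epsilon\to0$, uniformly over operators satisfying (10).

Fix $r$, and let $I'$ be as in (13). Let $M^\circ$ be the cascade built without the noise in $\mathcal B(I_x)$, restricted to the complement of $I'$. Then
$$\|M-M^\circ\|_\Lambda\le M(I')+(e^{\Sigma}-1)M(\Lambda),\qquad \Sigma=\sup_{z\notin I'}\big|\omega(\mathcal A(z)\cap\mathcal B(I_x))\big|.$$

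On each side of $I'$, the sets in this supremum are nested and have measure at most $2\epsilon/(r-\epsilon)$. A Lévy process run for a vanishing time tends uniformly to zero in probability, so $\Sigma\to0$ under $\mathbf P$. This also holds under $\mathbf Q_x$. Indeed, its density on the noise in $\mathcal B(I_x)$ is $\epsilon^{-1}M^{I_x}(I_x)$, whose law is fixed.

Under $\mathbf Q_x$, the variable $\Omega(I')$ is a Lévy process at time $-\ln r$, with mean $1-\zeta'(1^-)<1$ per unit time. By (13), $M(I')\to0$ in probability as $r\to0$, uniformly in $\epsilon\le r$.

Apply (11) to $\Gamma=\tanh D[M]$ and $\Gamma_x^\circ=\tanh D[M^\circ]$. Letting $\epsilon\to0$ and then $r\to0$ gives $\mathbf E(D[M]\tanh D[M])\to0$. Since $|D[M]|\le CM(\Lambda)$, we conclude that $D[M]\to0$ in $\mathbf L^1$.

### A.3. Scattering paths

For $p\in\mathbb Z^m$, take $\epsilon=m2^{\max p}$ and
$$H[\nu](x)=U[p]\nu(x)-\overline S dM(p)\,\epsilon^{-1}\nu(I_x).$$
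The kernel $|\psi_{j_1}|\star\cdots\star|\psi_{j_m}|$ is supported in $I_0$ and bounded by $C_m/\epsilon$. So (10) holds uniformly in $p$.

For $f$ Lipschitz with compact support, $\int f(x)\epsilon^{-1}M(I_x)\,dx$ differs from $M(f)$ by $O(\epsilon)$ in $\mathbf L^1$. Hence, for each fixed $j'$,
$$\mathbf E\big|U[p]M\star\psi_{j'}-\overline S dM(p)\,M\star\psi_{j'}\big|\to0.$$
Each further wavelet modulus multiplies this error by at most $\|\psi\|_1$, which proves (6). The last assertion of the theorem follows by induction on $m$, since (3) lets us take $j_m=-1$.

It remains to check that $K>0$. Otherwise $M\star\psi_j=0$ for all $j\le0$. Let $k$ be the order of the first nonzero moment of $\psi$. As $j\to-\infty$, $2^{-jk}\psi_j$ converges to a nonzero multiple of the $k$th derivative of a Dirac, so $M$ has a polynomial density. Stationarity and independence at distance $1$ force $M=dt$. This contradicts (2), since $\Omega(I)$ is not deterministic. ∎

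## Appendix B. Proof of the upper bound

### B.1. Reduction

Take $j_2=-2$, $\epsilon=2^{j_1}=2^{-l-2}$ and $\Lambda=[-1/4,1/4]$, with $l$ large. We have $|z|=\frac14\int_0^{2\pi}|\operatorname{Re}(e^{i\vartheta}z)|\,d\vartheta$. It therefore suffices to estimate, uniformly in $\vartheta$,
$$\Delta_f=\mathbf E\Big|K^{-1}\int f\,|M\star\psi_{j_1}|\Big|-\mathbf E|M(f)|,\qquad f(x)=\frac{\operatorname{Re}(e^{i\vartheta}\psi(-4x))}{\|\psi\|_\infty}.$$
These functions are supported in $[-1/8,1/8]$, bounded by $1$ and uniformly Lipschitz. They have zero integral and the same nonzero $\mathbf L^2$ norm.

Let $\check\psi(t)=\psi(-t)$ and $\Theta=M(\check\psi)/|M(\check\psi)|$, which is well defined by (5). Set $k(t)=K^{-1}\mathbf E^t\operatorname{Re}(\bar\Theta\check\psi(t))$. This function is bounded. By (4), $\int k=1$ and, for real integrable $\chi$,
$$\mathcal D(\chi):=\frac{\mathbf E|M(\check\psi\chi)|}{K}-\int k\chi=\frac1K\mathbf E\Big(|M(\check\psi\chi)|-\operatorname{Re}\big(\bar\Theta M(\check\psi\chi)\big)\Big)\ge0.\tag{14}$$
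The operator
$$H[\nu](x)=K^{-1}|\nu\star\psi_{j_1}(x)|-\epsilon^{-1}\int k\big((t-x)/\epsilon\big)\,\nu(dt)$$
satisfies (10). With $A=M(f)$ and $D=D[M]$, we obtain
$$\Delta_f=T_1+T_2+O(\epsilon),\tag{15}$$
where
$$T_1=\mathbf E(D\operatorname{sgn}A),\qquad T_2=\mathbf E\big(|A+D|-|A|-D\operatorname{sgn}A\big)\ge0.$$

### B.2. Removing the local noise

Fix $x\in[-1/8,1/8]$, and write $I=I_x=[x_-,x_+]$ and $\delta=|f(x)|$. Consider the functions in $\mathbf L^2(\mu)$ which are supported in $\mathcal B(I)$ and depend on $J$ only through $J\cap I$. Let $\mathcal G$ be the $\sigma$-field generated by $W$ on this subspace, and $\mathcal G^\perp$ the one generated on its orthogonal complement. The measure $M^I$ is $\mathcal G$-measurable and $\Omega(I)$ is $\mathcal G^\perp$-measurable. The two $\sigma$-fields are thus also independent under $\mathbf Q_x$.

Intervals which start at $v\in I$ and reach a point $z\ge x_+$ of $\Lambda$ have intensity $dv/(z-v)$. For $z$ to the right of $3I$, the projection on $\mathcal G$ of the Gaussian field at $z$ is therefore
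$$\Pi(z)=\lambda\int_I\frac{\sqrt{x_+-v}}{z-v}\,dB(v),$$
where $B$ is a Brownian motion. A symmetric formula holds on the left. Put
$$\Sigma=\sup_{z\in\Lambda\setminus3I}\epsilon^{-1}|z-x|\,|\Pi(z)|,\qquad \Xi=2e^{2\Sigma}.$$
Expand $(z-x)/(z-v)$ in powers of $(v-x)/(z-x)$. On each side, this bounds the supremum by a series of moduli of centered Gaussian variables of variance at most $\lambda^2$, with weights $3^{-i}$. So $\Xi$ has bounded moments of all orders. By Hölder's inequality this remains true under $\mathbf Q_x$, whose density on $\mathcal G$ has the law of $M[0,1]$.

The measure $M^\circ=1_{\Lambda\setminus3I}\,e^{-\Pi}M$ is $\mathcal G^\perp$-measurable, and
$$\|M-M^\circ\|_\Lambda\le2e^\Sigma R,\qquad R=\int_\Lambda\min\Big(1,\frac{\epsilon}{|z-x|}\Big)M(dz).$$

We now choose a multiplier $g$. For a small constant $c_0$, there are intervals $J_\pm$ of length $c_0$, at distance at least $4c_0$ from $x$, such that $\pm f\ge c_0$ on $3J_\pm$. We may also assume that $|f-f(x)|\le\delta/2$ on $3J_0$, where $J_0=[x-c_0\delta,x+c_0\delta]$.

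Let $g$ be the sum of three trapezoids, equal to $1,-1,f(x)$ on $J_+,J_-,J_0$ and supported on the triples of these intervals. The last one is omitted if $c_0\delta<\epsilon$. Then $|g|\le1$, $0\le fg\le Cf^2$, and $g$ is constant on $I$. Its derivative is bounded, with bounded total variation.

Define
$$V=\int_{\Lambda\setminus3I}fg\,dM,\qquad u=\Xi R/V.$$
The preceding bounds give
$$\|M-M^\circ\|_\Lambda\le u\,M^\circ(fg),\qquad \|M-M^\circ\|_\Lambda\le Cu\,M(f^2).\tag{16}$$

### B.3. Moments of the relative perturbation

**Lemma B.1.** *Let $B$ be a standard Brownian motion and $G_n=\max_{1\le t\le n-2}\min_{[t,t+1]}B$. For $0<\alpha<b$ and large $n$,*
$$\mathbf E e^{-bG_n}\le Cn^{-1/2},\qquad \mathbf E e^{\alpha B_n-bG_n}\le Cn^{-3/2},$$
*locally uniformly in $(\alpha,b)$.*

*Proof.* Let $\tau_i$ be the hitting time of the integer $i\ge0$, and $d_i=\max_{t\le1}|B_{\tau_i+t}-i|$. If $\tau_i\le n<\tau_{i+1}$, then $G'_n=\max_{0\le t\le n}\min_{[t,t+1]}B$ is at least $i-d_i$. Moreover, either $\tau_i>n/2$ or $\tau_{i+1}-\tau_i>n/2$.

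The first event is independent of $d_i$ and has probability at most $Ci/\sqrt n$. Given the path up to time $\tau_i+1$, the second has probability at most $C(1+d_i)/\sqrt n$. Hence
$$\mathbf E e^{-bG_n'}\le Cn^{-1/2}\sum_i(1+i)e^{-bi}.$$
Since $G_n$ is the sum of $B_1$ and an independent copy of $G'_{n-3}$, the first bound follows.

Next, $G_n\ge\max(G^-,B_n+G^+)$, where $G^-=G_{n/3}$ and $G^+$ is the same functional of $B_{n-t}-B_n$. These two variables are independent. Given the increments on the first and last thirds of $[0,n]$, $B_n$ has a density bounded by $Cn^{-1/2}$. Finally,
$$\int e^{\alpha y-b\max(G^-,\,y+G^+)}dy=\frac{b}{\alpha(b-\alpha)}\,e^{-(b-\alpha)G^--\alpha G^+}.$$
Applying the first bound twice concludes the proof. ∎

Put $s=1/\lambda^2-1/2$. The function $\gamma(\theta)=\zeta(1+\theta)-1=\lambda^2\theta(s-\theta/2)$ is maximal at $s$. Let $\kappa_\theta=\gamma(\min(\theta,s))$ and
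$$\rho_\theta(r)=r^{\kappa_\theta}(1+|\ln r|)^{-e_\theta},$$
where $e_\theta$ equals $0$, $1/2$ or $3/2$ according to whether $\theta<s$, $\theta=s$ or $\theta>s$.

**Lemma B.2.** *If $0<\theta<2s$ and $\kappa_\theta+2(\theta-s)_+<1$, then*
$$|f(x)|\,\mathbf E_x(u^\theta)\le C\rho_\theta(\epsilon).$$
*For $\theta=1.1$, the constant is uniform in $\lambda^2\in[2/3,0.7]$.*

*Proof.* We have $R\le C\sum_i2^{-i}M(I^i)$, where $I^i$ is centered at $x$ and has length $2^i\epsilon\le1$. Use subadditivity if $\theta\le1$, and Minkowski's inequality otherwise. Since $\kappa_\theta<\theta$, it suffices to prove, for $I'$ as in (13), that
$$\delta\,\mathbf E_x\big[(\Xi M(I')/V)^\theta\big]\le C\rho_\theta(r).\tag{17}$$

By (12), $M(I')$ and $Z$ have bounded $\mathbf Q_x$-moments of all positive orders below $2s$. By (4), $\mathbf Q_x$ is a mixture of the laws $\mathbf P^z$, $z\in I$. Their shifts are nonnegative, so they decrease negative moments of masses. Since $V\ge cM(J_+)$, Hölder's inequality bounds the expectation in (17) by a constant.

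Fix $\kappa'\in(\kappa_\theta,1)$. We may now assume that $r$ is small and that $\delta>r^{\kappa'}$. With $n=-\ln r$ and $t_0=-\ln(c_0\delta)$, this gives $n'=n-t_0\ge cn$.

By reflection, suppose that $J_+$ lies to the right of $x$. Let $y$ be the left endpoint of $I'$, and set
$$X_t=\Omega([y,y+e^{-t}])-t,\qquad 0\le t\le n.$$
Under $\mathbf Q_x$ this is a Brownian motion with variance $\lambda^2$ and drift $-\lambda^2s$. Also $M(I')=e^{X_n}Z$.

Let $M^*$ be the cascade built without the intervals containing $y$. Put $J(t)=[y+e^{-t-1},y+e^{-t}]$ and $Z_t=e^tM^*(J(t))$. By scaling, the law of $Z_t$ under $\mathbf P$ does not depend on $t$. It has all negative moments, because
$$Z_0\ge M(J(0))\exp\Big(-\sup_{z\in J(0)}\Omega([y,z])\Big).$$
For $t_0\le t\le n-2$ we have $J(t)\subset J_0\setminus3I$, so
$$V\ge\tfrac12\delta^2Z_t\exp\Big(\min_{[t,t+1]}X\Big).\tag{18}$$

The process $\tilde X_t=X_{t_0+t}-X_{t_0}$ only involves intervals which contain $I'$ and end before $y+c_0\delta$. Under $\mathbf Q_x$ it is thus independent of $(\Xi,Z,X_{t_0},M(J_+),M^*)$. Let $G$ be the functional $G_{n'}$ evaluated on $\tilde X$.

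Take $b=0$ if $\theta<s$. Otherwise choose $\theta-s<b<\theta$ with $\kappa_\theta+2b\le1$. Bound $V^{\theta-b}$ from below using $M(J_+)$, and $V^b$ using (18) at a time which achieves $G$. Conditioning on $\tilde X$ bounds the expectation in (17) by
$$C\delta^{-2b}\;\mathbf E_x\big(e^{\theta\tilde X_{n'}-bG}\big)\;\sup_t\mathbf E_x\big(e^{(\theta-b)X_{t_0}}Z^\theta\,\Xi^\theta M(J_+)^{b-\theta}Z_t^{-b}\big).$$

The variables $X_{t_0}$ and $Z$ are independent, and $\mathbf E_xe^{qX_{t_0}}\le1$ for $0\le q\le2s$. So $e^{(\theta-b)X_{t_0}}Z^\theta$ has a bounded moment of some order larger than $1$. The supremum is then bounded, by Hölder's inequality.

If $\theta<s$, the remaining expectation equals $e^{-\kappa_\theta n'}$. Otherwise, removing the drift turns it into
$$e^{-\kappa_\theta n'}\,\mathbf E\,e^{\lambda(\theta-s)B_{n'}-\lambda bG_{n'}}.$$
By Lemma B.1, it is in all cases at most $C\delta^{-\kappa_\theta}\rho_\theta(r)$. This proves (17). For the uniform statement, take $b=1/4$ and $\kappa'=1/2$. ∎

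In the rest of this appendix, take $\theta=1$ if $s\ge1$, and $\theta\in(s,1]$ close to $s$ otherwise. Lemma B.2 applies, and $\rho_\theta(\epsilon)\simeq\rho(l)$.

### B.4. The term $T_2$

A Gaussian density is bounded by a constant times the average of its translates over $[-1,1]$. Thus (5), with multiplier $f$, gives for all $\Phi\ge0$
$$\mathbf E\Phi(M)\le C\,\mathbf E\int_{-1}^1\Phi(e^{\xi f}M)\,d\xi.$$
We apply this to the bound $T_2\le2\mathbf E(|D|1_{|A|\le|D|})$.

Let $V_0=M(f^2)$ and $D_i=\int f^{i+1}H[M]$. On $[-1,1]$, the derivative of $\xi\mapsto M(fe^{\xi f})$ is at least $V_0/e$. By (10) and homogeneity,
$$|D[e^{\xi f}M]|\le D^*:=\sum_{i\ge0}\frac{|D_i|}{i!}+C\epsilon M(\Lambda).$$
The set of $\xi$ such that $|M(fe^{\xi f})|\le D^*$ has length at most $C\min(1,D^*/V_0)$. Therefore $T_2\le C\mathbf E\Psi(D^*)$, with $\Psi(d)=d^2/(V_0+|d|)$. This function is convex and $1$-Lipschitz, and $\Psi(ed)\le e^2\Psi(d)$. Hence
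$$T_2\le C\sup_i\mathbf E\Psi(D_i)+C\epsilon.$$

Write $\Psi(D_i)=\Gamma D_i$ with $\Gamma=D_i/(V_0+|D_i|)$, and define $\Gamma_x^\circ$ in the same way from $M^\circ$. By (16),
$$|\Gamma-\Gamma_x^\circ|\le\min\big(2,\,C\|M-M^\circ\|_\Lambda/V_0\big)\le Cu^\theta.$$
Since $|f^{i+1}|\le|f|$, inequality (11) and Lemma B.2 give $T_2\le C\rho(l)$.

### B.5. The term $T_1$

Apply (5) with the multiplier $g$ of Section B.2. Since $g$ is constant on $I$, the function $h_g$ vanishes on $\mathcal B(I)$, so $N$ is $\mathcal G^\perp$-measurable. Under $\mathbf Q_x$, it is independent of $W'$ and has a Gaussian density $\varphi$. Its mean is bounded, and its variance is bounded above and below.

If $\nu$ charges $J_+$ and $J_-$, then $\xi\mapsto\nu(fe^{\xi g})$ increases from $-\infty$ to $+\infty$. Let $\xi=\xi(\nu)$ be its zero, and set
$$F(\nu)=\mathbf E_x\operatorname{sgn}\nu(fe^{Ng})=1-2\int_{-\infty}^{\xi}\varphi,\qquad w_\nu=\frac{2\varphi(\xi)\,e^{\xi g}}{\nu(fge^{\xi g})}.$$
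Then $0\le w_\nu\le C/\nu(fg)$ and $\nu(fw_\nu)=0$. With $\sigma=\|\nu'-\nu\|_\Lambda/\nu(fg)$, we claim that
$$\begin{aligned}|F(\nu')-F(\nu)|&\le C\min(1,\sigma),\\ |F(\nu')-F(\nu)-\nu'(fw_\nu)|&\le C\min(\sigma,\sigma^2).\end{aligned}\tag{19}$$

This is immediate if $\sigma\ge1/2$. Otherwise, differentiate the equation defining $\xi$ along the segment from $\nu$ to $\nu'$. Using $|fg^2|\le fg$, we get $|\xi'|\le Ce^{2|\xi|}\sigma$ and $|\xi''|\le Ce^{4|\xi|}\sigma^2$. The factors $\varphi(\xi)$ and $\varphi'(\xi)$ absorb these exponentials, and Taylor's formula gives (19).

Let $a=\epsilon H[M](x)/M(I)$. This variable is bounded and $\mathcal G$-measurable, and $\mathbf E_xa=0$. The measure $M''=e^{-Ng}M^\circ$ is $\mathcal G^\perp$-measurable. Both are functions of $W'$. Integrating out $N$ gives
$$T_1=\int f(x)\,\mathbf E_x\big(a\,[F(M')-F(M'')]\big)\,dx.\tag{20}$$
For $\nu=M''$ and $\nu'=M'$, the ratio $\sigma$ is independent of $N$, and $\sigma\le e^{2|N|}u$ by (16). Restricting to $|N|\le1$ shows that, for any fixed exponent $\theta>0$,
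$$\mathbf E_x\sigma^\theta\le C\,\mathbf E_xu^\theta.\tag{21}$$
Lemma B.2 and (19) give $|T_1|\le C\rho(l)$. With (15), this proves (8). ∎

## Appendix C. Proof of the lower bound

Since $T_2\ge0$, it suffices to bound $T_1$ from below. We assume $\lambda^2\le0.7$. When $\lambda^2\in[2/3,0.7]$, all constants below are uniform in $\lambda$.

### C.1. Positivity of the linear term

Take $\theta=1.1$ if $\lambda^2\ge2/3$, and $\theta\in(1,s)$ close to $1$ otherwise. Write $w=w_{M''}$. By (19)–(21) and Lemma B.2,
$$T_1=\int f(x)\,\mathbf E_x\big(aM'(fw)\big)\,dx+O(\rho_\theta(\epsilon)).\tag{22}$$

Let $\hat{\mathbf P}$ have density $e^{\Omega(I)}$. Put $\eta=H[M^I](x)$ and $\beta(z)=\mathbf E^z\eta$. A deterministic shift preserves the independence of $\mathcal G$ and $\mathcal G^\perp$. Since $\Omega(I)$, $N$ and $w$ are $\mathcal G^\perp$-measurable, (4) gives
$$\mathbf E_x\big(aM'(fw)\big)=\hat{\mathbf E}\big(\eta M'(fw)\big)=\hat{\mathbf E}M'(\beta fw).\tag{23}$$
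Integrability is checked below.

The shift which defines $\mathbf P^z$ multiplies $M^I$ at the point $x+\epsilon t$ by
$$\chi_z(t)=\Big(\frac{\operatorname{diam}(I\cup\{z\})}{|z-x-\epsilon t|}\Big)^{\lambda^2},\qquad |t|\le1/2.$$
So $\beta(z)=\mathcal D(\chi_z)$. As $\lambda^2<1$ and $\mathcal D(1)=0$, we have $\mathbf E^z|\eta|\le C$ and, by (14),
$$0\le\beta(z)\le C\|\chi_z-1\|_1\le C\min\big(1,\epsilon/|z-x|\big).\tag{24}$$

We claim that $\int_I\beta\ge c\epsilon$. For $z\in I$, choose points $t_\pm$ with $\pm\operatorname{Re}\check\psi(t_\pm)>0$, at which $\chi_z$ takes distinct finite values. Some positive combination of the Diracs at $t_\pm$ gives integrals of opposite signs to $\operatorname{Re}\check\psi$ and $\chi_z\operatorname{Re}\check\psi$.

Almost surely, $M$ charges every interval and integrates $\chi_z$. The same sign property therefore holds for $e^{g_0}M$, with $g_0$ in a fixed countable family of Lipschitz multipliers. By (5), it holds for $M$ with positive probability, so (14) is strict and $\beta(z)>0$. Finally, $\epsilon^{-1}\int_I\beta$ does not depend on $\epsilon$ or $x$, and the coupling shows that it is continuous in $\lambda$. The claim follows.

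The shift which defines $\hat{\mathbf P}$ is nonnegative and smaller than that of each $\mathbf P^z$, $z\in I$. Hence $\hat{\mathbf E}(M(\Lambda)^{3/2})\le C$ by (12), and Hölder's inequality yields
$$\hat{\mathbf E}M'(1_\Lambda w)\le C\,\hat{\mathbf E}\big(e^{2|N|}\,\Xi\,M(\Lambda)/M(J_+)\big)\le C.$$
Together with $\mathbf E^z|\eta|\le C$, this justifies (23).

Now use $f(x)f(z)\ge f(x)^2-C|z-x|$ and (24), and keep only the contribution of $I$ to the positive term. On $I$, the functions $g$ and $w$ are constant and $M^I$ can be averaged out. We obtain
$$f(x)\,\hat{\mathbf E}M'(\beta fw)\ge cf(x)^2\,\hat{\mathbf E}\big(\epsilon e^{\Omega(I)-Ng(x)}w(x)\big)-C\epsilon.$$

Let $\mathcal E$ be the event on which $|N|$, $\Xi$, $M(\Lambda)$ and $1/M(J_\pm)$ are at most a constant $C_1$. On $\mathcal E$, the mass $M''(\Lambda)$ is bounded above and the masses $M''(J_\pm)$ are bounded below. So $|\xi(M'')|\le C$ and $w(x)\ge c$. With (22), this proves
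$$T_1\ge c\inf_x\hat{\mathbf E}\big(\epsilon e^{\Omega(I)}1_{\mathcal E}\big)-C\rho_\theta(\epsilon).\tag{25}$$

### C.2. Conditioning on the radial motion

Let $n=-\ln\epsilon$. For $0\le t\le n$, we now set
$$B_t=W\big(\mathcal A([x-e^{-t}/2,\,x+e^{-t}/2])\big),\qquad X_t=\lambda B_t-(1+\lambda^2/2)t,$$
so that $\epsilon e^{\Omega(I)}=e^{X_n}$. Write $\|X\|_*=\sup_t|X_t|/(1+t)$ and
$$\mathcal E_0=\Big\{e^{X_n}+\int_0^ne^{X_t}dt\le C_0,\ \ \|X\|_*\le C_0\Big\}.$$
We show that for every $C_0$ there is a $C_1$ such that
$$\hat{\mathbf P}(\mathcal E\mid B)\ge1/2\quad\text{on }\mathcal E_0.\tag{26}$$
The conditional law given $B$ is the same under $\mathbf P$ and $\hat{\mathbf P}$. It suffices to check that each variable defining $\mathcal E$ is conditionally tight, uniformly on $\mathcal E_0$. This is clear for $\Xi$, which is independent of $B$.

*The mass $M(\Lambda)$.* Let $z\in\Lambda\setminus I$, with $|z-x|=e^{-\tau}/2$. Since $\mu(\mathcal A(J))=-\ln|J|$, the regression on $B$ of the field at $z$ is $\lambda\int_0^n\pi_\tau\,dB$, where
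$$\pi_\tau(t)=1\ \text{ for }t<\tau,\qquad \pi_\tau(t)=(1+e^{t-\tau})^{-1}\ \text{ for }t>\tau.$$
Let $m_\tau$ be the probability on $[\tau,n]$ whose tail function is $\pi_\tau$. Then
$$\int\pi_\tau\,dB=\int B\,dm_\tau,\qquad \int t\,m_\tau(dt)\le\tau+1,\qquad \int\pi_\tau^2\ge\tau.$$
By Jensen's inequality, the density of $\mathbf E(M\mid B)$ at $z$ satisfies
$$\exp\Big(\lambda\int B\,dm_\tau-\frac{\lambda^2}2\int\pi_\tau^2\Big)\le Ce^\tau\int e^X\,dm_\tau.$$
We have $|dz|=e^{-\tau}d\tau/2$ and $\int_0^nm_\tau(dt)\,d\tau\le dt+\delta_n(dt)$. Adding $\mathbf E(M(I)\mid B)=e^{X_n}$ gives $\mathbf E(M(\Lambda)\mid B)\le CC_0$ on $\mathcal E_0$.

*The masses $M(J_\pm)$.* On $J_\pm$, the parameter $\tau$ is bounded, so the regression has modulus at most $C\|B\|_*$. Removing it defines a measure $M^\sharp$, independent of $B$, which differs from $M$ by a factor of at most $e^{C\|B\|_*}$. This comparison first shows that $1/M^\sharp(J_\pm)$ is tight under $\mathbf P$. It then gives the conditional tightness of $1/M(J_\pm)$ on $\mathcal E_0$.

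*The variable $N$.* We have $\operatorname{Cov}(W(h_g),B_t)=g(x-e^{-t}/2)/\lambda$. Hence $\mathbf E(N\mid B)=\int\pi\,dB$, where $e^t\pi(t)$ is bounded and has bounded variation. An integration by parts bounds this conditional mean by $C\|B\|_*$. The conditional variance is also bounded, which completes the proof of (26).

### C.3. The three regimes

Under $\hat{\mathbf P}$, the process $X$ has variance $\lambda^2$ and drift $-\lambda^2s$.

Suppose that $\lambda^2<2/3$, so that $s>1$. Then $\hat{\mathbf E}e^{X_n}=\epsilon^\kappa$. After tilting by $e^{X_n}$, the drift $-\lambda^2(s-1)$ is still negative, so $\mathcal E_0$ has probability at least $1/2$ for large $C_0$. Since $\kappa_\theta>\kappa$, inequalities (25) and (26) give $T_1\ge c\epsilon^\kappa$ for small $\epsilon$.

Suppose now that $2/3\le\lambda^2\le0.7$, and put $\alpha=1-s\ge0$. Remove the drift of $X$, and keep only the paths which stay below $\lambda$. A Brownian motion started at $1$ and killed at $0$, weighted by its endpoint, is the norm of a three-dimensional Brownian motion $\mathbf b$ started at a unit vector. Therefore
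$$\hat{\mathbf E}\big(e^{X_n}1_{\mathcal E_0}\big)\ge\epsilon^\kappa\,\mathbf E\big(|\mathbf b_n|^{-1}e^{-\alpha\lambda|\mathbf b_n|}1_{\mathcal E_0}\big),$$
where on the right $X=\lambda(1-|\mathbf b|)$.

Condition on a value of $\mathbf b_n$ of norm at most $\sqrt n$. The bridge at time $t$ has a density bounded by $C\min(t,n-t)^{-3/2}$, and $X\le\lambda$. So $\int_0^ne^{X_t}dt$ has a bounded conditional mean. The same holds for $\|X\|_*$, since the bridge is a Brownian motion plus a linear term whose slope has a bounded first absolute moment. Thus $\mathcal E_0$ has conditional probability at least $1/2$, for a constant $C_0$ independent of $\alpha$.

On the ball of radius $\min(\sqrt n,1/\alpha)$, the density of $\mathbf b_n$ is at least $cn^{-3/2}$. Integrating over this ball and inserting the result in (25) and (26) gives
$$T_1\ge\epsilon^\kappa n^{-3/2}\big(c\min(n,\alpha^{-2})-C\big),$$
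with $c$ and $C$ uniform in $\lambda^2\in[2/3,0.7]$.

At $\lambda^2=2/3$ we have $\alpha=0$, and the right side is of order $\epsilon^{1/3}n^{-1/2}$. Choose $\lambda_\psi^2\in(2/3,0.7]$ such that $c\alpha^{-2}\ge2C$ whenever $2/3<\lambda^2<\lambda_\psi^2$. In this range, the right side is at least $C\epsilon^\kappa n^{-3/2}$ for large $n$. Together with (15) and (8), this proves (9). ∎
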